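# Inference after Cross-Validation in Cluster-Randomized Experiments with Constant Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

A researcher with a cluster-randomized experiment chooses one of $M$ regression specifications by delete-cluster cross-validation, and reports the treatment coefficient and its jackknife standard error as if there had been no search. We show that the resulting confidence interval has asymptotically exact coverage when $\log M$ and the number of controls in each specification are of smaller order than the number of clusters $G$. The result assumes a constant treatment effect, errors whose distribution is smooth in the direction of the cluster mean, and regularity conditions on moments, cluster sizes, approximation errors, and leverage. It does not assume a correct model, sparsity, or a gap between competing models, and it uses no sample splitting. The bound on $M$ is sharp: for every $c>0$ there is a design with normal errors and $\log M\le cG$ in which the interval undercovers. Neither smoothness nor constant effects can be dropped. With two-point errors, coverage can tend to zero once $\log M$ grows faster than $\sqrt G$. With nonrandom potential outcomes, cross-validation can select the specification with the largest absolute $t$-ratio.

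## 1 Introduction

Hansen (2025) shows that delete-cluster cross-validation (CCV) selects a regression whose mean-squared error is asymptotically optimal. Xu and Huang (2012) have a related result for penalized splines. Hansen applies the method to the school-randomized experiment of Duflo, Dupas, and Kremer (2011). He uses CCV to choose the controls, and reports a treatment effect of 0.171 with a jackknife standard error of 0.078. These two numbers are what a reader of such a study wants, but optimality of the fitted values says nothing about them. This paper asks whether they can be used for inference.

There are reasons for doubt. Intervals which ignore model selection generally undercover (Leeb and Pötscher, 2005). Hoshino and Nakano (2026) give a recent example for the choice of a control group. Randomization removes omitted variable bias, but another problem remains. Among specifications whose controls fit equally well, a measure of fit favors the one whose treatment coefficient is *furthest from the truth*.

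Our main result is that this does no asymptotic harm in searches over $e^{o(G)}$ specifications, each with $o(G)$ controls. We assume a constant treatment effect, a smoothness condition on the errors, and the regularity conditions of Section 4. The reported coefficient and standard error are then asymptotically the same as those of an analyst who chose the controls without seeing the treatment assignment. The models may be non-nested, all misspecified, and tied in population fit. The hypothesis of no effect on any unit is a case of constant effects, so the usual $t$-test of this hypothesis keeps its size.

We also show that the result fails if $\log M$ is any positive fraction of $G$, if smoothness is dropped, or if effects are heterogeneous.

The closest earlier results concern the lasso with independent observations. Belloni, Chernozhukov, and C. Hansen (2014) and Bloniarz, Liu, Zhang, Sekhon, and Yu (2016) obtain full-sample inference under approximate sparsity. Their rate conditions correspond to $\log M=o(\sqrt G)$. Wager, Du, Taylor, and Tibshirani (2016) go beyond this rate for linear models with Gaussian covariates. These papers allow confounding or heterogeneous effects, so their results and ours are not nested.

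Other approaches change the procedure. They include simultaneous intervals (Berk, Brown, Buja, Zhang, and Zhao, 2013), cross-fitting (Chernozhukov et al., 2018), and cross-validated variance estimation (Balzer, van der Laan, and Petersen, 2016). Under constant effects, Rosenbaum (2002) obtains exact tests by repeating the covariate adjustment for each hypothesized effect. Our benchmark analyst performs his adjustment at the true effect. Our subject is the unmodified procedure. To our knowledge, its validity has not been established for general lists of misspecified models on this scale.

The main step of the proof shows that all models which nearly minimize the criterion make nearly the same estimation error. It uses integration by parts as in Stein (1981). The quantity we bound is a relative of the search degrees of freedom of Tibshirani (2015). The idea of studying near-optimal solutions by perturbing the noise is a theme of Chatterjee (2014).

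Sections 2 and 3 describe the model and the procedure. Section 4 contains the main theorems, and Section 5 the counterexamples. Section 6 treats other selection criteria. Section 7 concludes, and the proofs are in the Appendix.

## 2 Cluster-Randomized Regression

There are $G$ clusters. Cluster $g$ has $n_g$ observations, and $n=\sum_g n_g$. The treatment $D_g\in\{0,1\}$ is assigned by cluster. The $n_g\times1$ outcome vectors satisfy

$$Y_g=\theta D_g\mathbf 1_g+\mu_g+e_g, \tag{1}$$

where $\mathbf 1_g$ is a vector of ones. We condition on the covariates, so the means $\mu_g$ are nonrandom. They need not be linear in any set of controls. Symbols without the subscript $g$ denote stacked vectors, and $Y^0=\mu+e$ is the vector of untreated outcomes.

For $m=1,\dots,M$, model $m$ is the least squares regression of $Y$ on the treatment and an $n\times k(m)$ matrix of controls $X(m)$. This matrix is nonrandom, has full column rank, and includes an intercept. Let $P(m)$ be the projection on its columns, with diagonal blocks $P_g(m)$. Define

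$$b(m)=(I-P(m))\mu,\qquad h=\max_{m,g}\|P_g(m)\|,\qquad K=\max_m k(m)+\log M .$$

These are the approximation error, the largest cluster leverage, and the complexity of the search. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm.

## 3 Cross-Validation and the Jackknife

Let $\hat\theta(m)$ be the treatment coefficient in model $m$. Let $\hat\theta_{-g}(m)$ and $\hat\beta_{-g}(m)$ be the coefficients on the treatment and the controls when cluster $g$ is left out. The CCV criterion and the jackknife variance estimator (Hansen, 2024, 2025) are

$$\mathrm{CCV}(m)=\sum_{g=1}^G\left|Y_g-\hat\theta_{-g}(m)D_g\mathbf 1_g-X_g(m)\hat\beta_{-g}(m)\right|^2,$$

$$\hat v(m)^2=\sum_{g=1}^G\left(\hat\theta_{-g}(m)-\hat\theta(m)\right)^2 .$$

Under our assumptions these estimators all exist with probability approaching one.

Let $\hat m$ minimize $\mathrm{CCV}(m)$. Here and below, ties go to the smallest index. The researcher reports

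$$\widehat{\mathrm{CI}}=\hat\theta(\hat m)\pm c_\alpha\hat v(\hat m),$$

where $c_\alpha$ is the $1-\alpha/2$ normal quantile. Write $t(m)=(\hat\theta(m)-\theta)/\hat v(m)$.

The difficulty can be seen in the residual sum of squares $\mathrm{RSS}(m)$. Let $x(m)$ be the residual from regressing the treatment on $X(m)$. Then

$$\mathrm{RSS}(m)=\left|(I-P(m))Y^0\right|^2-|x(m)|^2\left(\hat\theta(m)-\theta\right)^2 . \tag{2}$$

The first term measures the quality of the controls. The second rewards estimation error. Lemma 3 below shows that CCV contains an analogous reward. Since $\max_m|t(m)|$ can be of order $\sqrt{\log M}$, this reward is not uniformly small.

As a benchmark, imagine an analyst who observes $Y^0$ but not the assignment. She applies CCV to the regressions of $Y^0$ on $X(m)$ alone. We call her choice $m_0$ the *blind model*. It is infeasible, but it is independent of the assignment.

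## 4 Asymptotic Validity

All features of the design may change with $G$, and limits are as $G\to\infty$.

**Assumption 1** *For a constant $C<\infty$:*

1. *The assignment $D$ is independent of $e$. Either the $D_g$ are independent Bernoulli$(p)$, or a simple random sample of $pG$ clusters is treated. Also $1/C\le p\le1-1/C$.*
2. *The $e_g$ are independent, $\mathbb E e_g=0$, and $\mathbb E e_{ig}^4\le C$.*
3. *There are functions $\psi_g=\psi_g(e_g)$ with $\mathbb E\psi_g^4\le C$ such that $\mathbb E[\psi_g\varphi(e_g)]=\mathbb E[\mathbf 1_g'\nabla\varphi(e_g)]$ for all continuously differentiable $\varphi$ with bounded gradient.*
4. *$\max_g n_g\le Cn/G$.*
5. *$\max_m|b(m)|^2\le Cn$. For every sequence $\epsilon_G\to0$, $\sum_{g\in\mathcal B}|b_g(m)|^2=o(n)$ uniformly over $m$ and over sets $\mathcal B$ of at most $\epsilon_GG$ clusters.*
6. *$K/G\to0$.*
7. *$h\to0$.*
8. *Either the controls are constant within clusters, or $h^3K\le C$.*

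Assumption 1.3 is the smoothness condition. The variable $\psi_g$ is the score for a common shift of all the errors in cluster $g$. The condition holds if $e_g\sim N(0,\Sigma_g)$ with $\mathbf 1_g'\Sigma_g^{-1}\mathbf 1_g$ bounded. It also holds if $e_g=u_g\mathbf 1_g+\varepsilon_g$, where the cluster effect $u_g$ is independent of $\varepsilon_g$ and is normal, logistic, or Laplace with scale bounded away from zero. In that case $\psi_g$ is the conditional mean of the score of $u_g$ given $e_g$, and the dependence within $\varepsilon_g$ is arbitrary. The condition implies that the variance of each cluster mean is bounded away from zero. It therefore excludes growing clusters with weakly dependent errors.

Assumption 1.4 allows clusters to be large, provided none is of larger order than the average. Assumption 1.5 allows misspecification which does not vanish, provided it is not concentrated on a few clusters. It holds if $n^{-1}\sum_{i,g}b_{ig}(m)^4$ is uniformly bounded. Assumption 1.7 is the leverage condition of Hansen (2025). Assumption 1.8 is automatic when $n_g=1$, and it follows from Assumption 1.6 when $h=O(G^{-1/3})$.

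**Theorem 1** *In model (1), under Assumption 1,*

$$\sqrt G\left(\hat\theta(\hat m)-\hat\theta(m_0)\right)\xrightarrow[p]{}0\qquad\text{and}\qquad\frac{\hat v(\hat m)}{\hat v(m_0)}\xrightarrow[p]{}1 .$$

Theorem 1 does not say that $\hat m=m_0$. The assignment may change the selected model, but only to one which gives nearly the same answer. Our main result follows.

**Theorem 2** *In model (1), under Assumption 1, $t(\hat m)\xrightarrow[d]{}N(0,1)$ and $\mathbb P[\theta\in\widehat{\mathrm{CI}}]\to1-\alpha$.*

The theorem holds along every sequence of designs which satisfies Assumption 1. This includes the drifting coefficients and near ties which usually invalidate post-selection inference.

**Example 1** *The clusters have equal size, and there are $k=o(G)$ cluster-level controls with independent $N(0,1)$ entries. The researcher searches all $2^k$ subsets. The mean is arbitrary subject to $n^{-1}\sum_{i,g}\mu_{ig}^4\le C$. Then Assumptions 1.4–1.8 hold almost surely.*

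To verify this, let $X$ be the $G\times(k+1)$ matrix of the intercept and all the controls. The singular values of an $a\times a'$ standard normal matrix, $a\ge a'$, lie within $\sqrt{a'}+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence $\lambda_{\min}(X'X)/G\to1$. By a union bound, every submatrix with $o(G)$ rows has norm $o(\sqrt G)$. Thus any vector in the span of the controls, such as $P(m)\mu$, has a vanishing share of its squared norm on any $o(G)$ clusters. This gives Assumptions 1.5 and 1.7, and the others are immediate.

A researcher can also enforce Assumption 1.3. Draw independent $u_g\sim N(0,\sigma^2)$, add $u_g$ to every outcome in cluster $g$, and carry out the whole analysis on the perturbed outcomes. For any fixed $\sigma>0$, Theorem 2 then applies under (1) and the remaining assumptions. This covers discrete outcomes, and also nonrandom potential outcomes ($e=0$), at the price of the added noise.

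## 5 Failures of Coverage

The limit on the number of models, the smoothness condition, and the constant effect are each needed. In the following designs $n_g=1$ and the $D_g$ are independent Bernoulli$(1/2)$. Limits are along sample sizes with the divisibility which the constructions require.

**Theorem 3** *Fix $\alpha\in(0,1)$.*

*(a) For every $c>0$ there is a design with normal errors, $k(m)=2$, and $\log M\le cG$, satisfying all of Assumption 1 except 1.6, for which $\limsup\mathbb P[\theta\in\widehat{\mathrm{CI}}]<1-\alpha$.*

*(b) Suppose $L/\sqrt G\to\infty$, $L/G\to0$, and $G/L$ is a multiple of four. There is a design with errors $\pm1$ and $M=2^L$, satisfying all of Assumption 1 except 1.3, for which $\mathbb P[\theta\in\widehat{\mathrm{CI}}]\to0$.*

*(c) For every fixed $M\ge2$ there is a design with $e=0$, satisfying all of Assumption 1 except 1.3, for which $|t(\hat m)|=\max_m|t(m)|+o_p(1)$ and $\mathbb P[\theta\in\widehat{\mathrm{CI}}]\to(1-\alpha)^M$.*

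*(d) There is a design with $M=3$ which satisfies Assumption 1, but has cluster-specific effects with average $\theta$, for which $\lim\mathbb P[\theta\in\widehat{\mathrm{CI}}]<1-\alpha$.*

Part (a) shows that the condition $\log M=o(G)$ is sharp. Its mechanism is the spurious fit studied by Fan, Guo, and Hao (2012).

Part (b) shows that moment conditions alone cannot take Theorem 2 beyond $\log M$ of order $\sqrt G$. Discrete errors create many exact ties, and the reward in (2) resolves them in a common direction.

Part (c) is the extreme case. When $\theta=0$, cross-validation behaves asymptotically like a researcher who reports the smallest of $M$ independent $p$-values.

## 6 Other Criteria

The argument also applies to criteria of the form

$$\lambda_m\mathrm{RSS}(m)+\pi_m , \tag{3}$$

where $\lambda_m$ and $\pi_m$ are nonrandom and $\max_m|\lambda_m-1|\to0$. The penalties $\pi_m$ are arbitrary. This class includes best-subset regression, AIC, generalized cross-validation, and adjusted $R^2$. It includes BIC when $\max_mk(m)\log n=o(n)$.

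We also allow model $m$ to have a nonrandom offset $\phi(m)$, so that its dependent variable is $Y-\phi(m)$. Its approximation error is then $b(m)=(I-P(m))(\mu-\phi(m))$.

**Theorem 4** *In model (1), under Assumptions 1.1–1.7, if $\hat m$ minimizes (3) then $\liminf\mathbb P[\theta\in\widehat{\mathrm{CI}}]\ge1-\alpha$.*

For example, let $X(m)$ be the intercept, and let the offsets range over any $e^{o(G)}$ uniformly bounded functions of the covariates, such as a finite class of regression trees. Suppose $\mu$ is bounded and Assumptions 1.1–1.4 hold. Then the function and the constant treatment effect can be fitted jointly by least squares on the full sample, and the function can be treated as known when forming the interval.

## 7 Conclusion

In a cluster-randomized experiment with a constant effect, smooth errors, and a regular design, the usual jackknife interval remains asymptotically valid after a cross-validated search over $e^{o(G)}$ specifications. The exponent cannot be improved.

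The results are asymptotic, and we have not studied their accuracy with few clusters. They do not cover confounded treatments, or selection by the smallest standard error. We do not know whether Assumption 1.8 is necessary, or whether $\sqrt G$ is the exact threshold for discrete errors.

## 8 Appendix

### 8.1 Notation and a Maximal Inequality

The constants $c$ and $C$ may change from line to line. The symbols $o_p$ and $O_p$ are uniform in $m$ and $g$, and we often omit the argument $m$.

Multiply all $n$-vectors by $\sqrt{G/n}$, and the penalties $\pi_m$ by $G/n$. This does not affect $\hat\theta$, $\hat v$, or the selected model. Let $a_g=\sqrt{G/n}\,\mathbf 1_g$, and let $J$ be the $n\times G$ block-diagonal matrix with blocks $a_g$. In the new units,

$$\|J\|\le C,\qquad\sum_g|a_g|^2=G,\qquad\mathbb E|e_g|^4\le C,\qquad|b(m)|^2\le CG .$$

Assumption 1.3 becomes

$$\mathbb E[\psi_g\varphi(e_g)]=\mathbb E[a_g'\nabla\varphi(e_g)] . \tag{4}$$

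In particular $\mathbb E\psi_g=0$ and $\mathbb E[\psi_ga_g'e_g]=|a_g|^2$.

Set $V_g=D_g-p$, $d=JV$, and $q=|d|^2/G$. Then $\mathbb EV=0$, $\|\mathbb E[VV']\|\le1$, and $c\le q\le1$. Since every model has an intercept, we may use $d$ as the treatment regressor.

It is convenient to generate the assignment from independent variables $U_g$ which are uniform on $[-1,1]$ and independent of $e$. Under Bernoulli assignment, treat the clusters with $U_g>1-2p$. Under simple random sampling, treat the $pG$ clusters with the largest $U_g$. Then

$$\mathbb E[U\mid D,e]=\kappa V . \tag{5}$$

In the first case $\kappa=1$. In the second $\kappa=G/(G+1)$, because the $i$th order statistic has mean $2i/(G+1)-1$.

**Lemma 1** *Let $\xi$ consist of $G$ independent mean-zero blocks with $\mathbb E|\xi_g|^4\le C$. Let $\Pi_1,\dots,\Pi_M$ be nonrandom orthogonal projections of rank at most $k=\max_mk(m)$. Then $\mathbb E\max_m|\Pi_m\xi|^2\le C\sqrt{GK}$. If $|\xi_g|\le C$, the bound is $CK$.*

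**Proof.** By symmetrization we may multiply the blocks by independent random signs $\sigma_g$, at the cost of a factor of four. Fix $\tau>0$, and let $\Xi$ be block diagonal with blocks $\xi_g1\{|\xi_g|\le\tau\}$. Given $\xi$, the matrix $A=\Xi'\Pi_m\Xi/(4\tau^2)$ has rank at most $k$ and eigenvalues in $[0,1/4]$. For an independent standard normal vector $\gamma$,

$$\mathbb Ee^{\sigma'A\sigma}=\mathbb Ee^{\sqrt2\gamma'A^{1/2}\sigma}\le\mathbb Ee^{\gamma'A\gamma}\le2^{k/2}.$$

Summing over $m$ and using Jensen's inequality gives $\mathbb E\max_m|\Pi_m\Xi\sigma|^2\le4\tau^2K$. The discarded blocks have expected squared norm at most $CG/\tau^2$. Take $\tau^4=G/K$, or $\tau=C$ in the bounded case. ■

Apply Lemma 1 to $e$, $JU$, and $U$, and use (5) with Jensen's inequality. For any $G$-vectors $v_m$ which are functions of $e$, we obtain

$$|Pe|=o_p(\sqrt G),\qquad|Pd|=O_p(\sqrt K),\qquad|V'v_m|\le|v_m|\,O_p(\sqrt K). \tag{6}$$

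The last bound conditions on $e$ and uses the projections on the vectors $v_m$.

### 8.2 Near Ties

Let $B_m$ be nonrandom symmetric matrices with $\beta=\max_m\|B_m-I\|\to0$, and let $\pi_m$ be constants. For $u\in\mathbb R^n$ define

$$r_m(u)=b(m)+(I-P(m))u,$$

$$Q_m(u)=r_m(u)'B_mr_m(u)+\pi_m,\qquad f_m(u)=J'(I-P(m))B_mr_m(u).$$

We omit the argument when $u=e$. Let $m_0$ minimize $Q_m$, and let the subscript $0$ denote evaluation at $m_0$. Set

$$\Delta_m=Q_m-Q_0\ge0,\qquad T_m=V'f_m/\sqrt G .$$

**Lemma 2** *Under Assumptions 1.1–1.6,*

$$\max_m\frac{(T_m-T_0)^2+|f_m-f_0|^2/G}{1+\Delta_m}\xrightarrow[p]{}0 .$$

**Proof.** Let $\mathcal L=\{1,2,4,\dots\}\cap[1,\sqrt G]$. For $\ell\in\mathcal L$ put $\delta=\ell/\sqrt G$ and

$$H(\ell)=\max_m\left\{2\delta\,U'(f_0-f_m)-\Delta_m\right\}\ge0 .$$

The first three steps show that

$$\mathbb E\max_{\ell\in\mathcal L}H(\ell)/\ell^2\to0 . \tag{7}$$

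*Step 1: perturb the errors.* Expanding the quadratic, for all $u$ and $v$,

$$Q_m(u+Jv)\le Q_m(u)+2v'f_m(u)+(1+\beta)|Jv|^2 . \tag{8}$$

Let $\tilde e=e+\delta JU$. Let $\tilde m$ minimize $Q_m(\tilde e)$, and put $\tilde f=f_{\tilde m}(\tilde e)$. Thus $\tilde f$ is a function of $\tilde e$. Use (8) to pass from $\tilde e$ to $e$, then the optimality of $\tilde m$, and then (8) again. For every $m$,

$$\begin{aligned}
Q_0\le Q_{\tilde m}(e)&\le Q_{\tilde m}(\tilde e)-2\delta U'\tilde f+\delta^2(1+\beta)|JU|^2\\
&\le Q_m+2\delta U'f_m-2\delta U'\tilde f+2\delta^2(1+\beta)|JU|^2 .
\end{aligned}$$

Therefore

$$H(\ell)\le2\delta U'(f_0-\tilde f)+2\delta^2(1+\beta)|JU|^2 . \tag{9}$$

*Step 2: center the perturbation given $\tilde e$.* Let $\chi_g=\psi_g(1-U_g^2)/2$ and $\eta_g=U_g-\delta\chi_g$. Take a smooth $\varphi$ with compact support. Integrating by parts in $U_g$, and then applying (4) given $U_g$,

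$$\mathbb E[U_g\varphi(\tilde e_g)]=\delta\,\mathbb E\left[\frac{1-U_g^2}{2}\,a_g'\nabla\varphi(\tilde e_g)\right]=\delta\,\mathbb E[\chi_g\varphi(\tilde e_g)].$$

Hence $\mathbb E[\eta_g\mid\tilde e_g]=0$. The pairs $(e_g,U_g)$ are independent across $g$, so given $\tilde e$ the $\eta_g$ are independent with mean zero.

It follows that $\Lambda(\ell)=2\delta(U'f_0-\eta'\tilde f)$ has mean zero. We have $\mathbb E|f_0|^2+\mathbb E|\tilde f|^2\le CG$. Also $\mathbb E\max_g\eta_g^2\le C(1+\delta^2\sqrt G)$, because $\mathbb E\psi_g^4\le C$. Conditioning on $\tilde e$ and using the Cauchy–Schwarz inequality,

$$\mathbb E|\eta'\tilde f|\le\left(\mathbb E|\tilde f|^2\right)^{1/2}\left(\mathbb E\max_g\eta_g^2\right)^{1/2}.$$

Since $\mathbb E|U'f_0|\le C\sqrt G$, we find

$$\mathbb E|\Lambda(\ell)|\le C\left(\ell+\ell^2G^{-1/4}\right). \tag{10}$$

*Step 3: the second-order terms cancel.* By (9), $H(\ell)\le\Lambda(\ell)+\ell^2R$, where

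$$R=\frac2G\max_m\sup_{0\le\delta\le1}\left|(1+\beta)|JU|^2-\chi'f_m(e+\delta JU)\right|$$

does not depend on $\ell$. Up to an error of at most $\beta|J\chi|(|b|+|e|+|JU|)$, the term $\chi'f_m(e+\delta JU)$ equals

$$(J\chi)'e+\delta(J\chi)'JU+(J\chi)'b-(PJ\chi)'(e+\delta JU).$$

Because $\mathbb EU_g^2=\mathbb E(1-U_g^2)/2=1/3$, both $|JU|^2$ and $(J\chi)'e$ have mean $G/3$. The sum $(J\chi)'JU$ has mean zero. All three have variance $O(G)$.

For the last two terms, apply Lemma 1 to $J\chi$, with the projections on $b(m)$ and with $P(m)$. By the Cauchy–Schwarz inequality, their expected maxima are $O(G^{3/4}K^{1/4})$. Thus

$$\mathbb ER\le C\left(\beta+(K/G)^{1/4}\right)\to0 .$$

Fix an integer $j$. For each of the $j$ values $\ell<2^j$ we have $H(\ell)\ge0$ and $\mathbb EH(\ell)\le\ell^2\mathbb ER$. For the other values use (10). The left side of (7) is then at most

$$(j+1)\mathbb ER+C2^{-j}+CG^{-1/4}\log G .$$

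Letting $G\to\infty$ and then $j\to\infty$ proves (7).

*Step 4: the bound for $T_m$.* Statement (7) also holds with $-U$ in place of $U$. Take expectations given $(D,e)$, and use (5) and $2\kappa\ge1$. We obtain a random variable $\omega=o_p(1)$ such that

$$\ell\,|T_m-T_0|\le\Delta_m+\omega\ell^2\qquad\text{for all }m\text{ and }\ell\in\mathcal L. \tag{11}$$

Fix $\epsilon\in(0,1)$, and suppose that $y=|T_m-T_0|$ satisfies $y^2>\epsilon(1+\Delta_m)$ for some $m$. Then $y>\sqrt\epsilon$ and $\Delta_m<y^2/\epsilon$. By (6), $\max_m|T_m|=o_p(\sqrt G)$. So outside an event of vanishing probability there is an $\ell\in\mathcal L$ with $2y/\epsilon\le\ell<4y/\epsilon$. Inequality (11) gives

$$2y^2/\epsilon<y^2/\epsilon+16\omega y^2/\epsilon^2 ,$$

so $\omega>\epsilon/16$. The probability of this event tends to zero.

*Step 5: the bound for $f_m$.* Fix $A>0$. Let $m_1$ maximize $|f_m-f_0|$ subject to $\Delta_m\le A$. It is a function of $e$, and

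$$H(\ell)\ge\left(2\delta U'(f_0-f_{m_1})\right)_+-A .$$

Khintchine's inequality gives $\mathbb E(U'v)_+\ge c|v|$ for fixed $v$. Hence for each fixed $\ell$,

$$c\,\ell\;\mathbb E|f_{m_1}-f_0|/\sqrt G\le A+o(1).$$

As $\ell$ can be arbitrarily large, $|f_{m_1}-f_0|=o_p(\sqrt G)$. For the models with $\Delta_m>A$, the ratio $|f_m-f_0|^2/(G(1+\Delta_m))$ is at most $4\max_m|f_m|^2/(GA)$, and $\max_m|f_m|^2=O_p(G)$. Let $A\to\infty$. ■

### 8.3 Intermediate Results

Let $W_g=(I-P_g)^{-1}$ and $W=\mathrm{diag}\{W_g\}$. For $h\le1/2$ we have $\|W-I\|\le2h$ and $\|W^2-I\|\le6h$.

Deleting cluster $g$ is equivalent to adding a dummy variable for each of its observations. Consider two vectors whose full-sample residuals on the controls are $\rho$ and $\tilde\rho$. By the Frisch–Waugh–Lovell theorem, the delete-cluster prediction error for the first is $W_g\rho_g$. The inner product of the two residual vectors after deletion is $\rho'\tilde\rho-\rho_g'W_g\tilde\rho_g$.

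In particular, the blind CCV criterion is $|Wr|^2$. This is $Q_m$ with $B_m=W^2$ and $\pi_m=0$, so for this choice $m_0$ is the blind model.

Define

$$Z_m=\sqrt G\left(\hat\theta(m)-\theta\right),\qquad S_m=G\hat v(m)^2,\qquad s_m^2=\frac1G\sum_gV_g^2f_{mg}^2 .$$

**Lemma 3** *Under Assumptions 1.1–1.7, for any $B_m$ as in Section 8.2,*

$$q\sqrt{S_m}\ge s_m-o_p(1). \tag{12}$$

*If also Assumption 1.8 holds, $B_m=W^2$, and $\pi_m=0$, then for some $q_m=q+o_p(1)$,*

$$\mathrm{CCV}(m)=Q_m-\frac{T_m^2}{q_m}+q_m\left(Z_m-\frac{T_m}{q_m}\right)^2+2qS_m+o_p(1)(1+S_m). \tag{13}$$

**Proof.** Let $x=(I-P)d$ and $z=Wx$. Then $\hat\theta-\theta=d'r/|x|^2$, and the regression residual is $\hat u=r-(\hat\theta-\theta)x$. By (6) and $|(Pd)_g|^2\le h|Pd|^2$,

$$|x-d|+|z-d|=o_p(\sqrt G),\qquad|x_g|^2+|z_g|^2=O_p(1+hK)=o_p(G). \tag{14}$$

Also $|r|=O_p(\sqrt G)$, so (6) gives $\hat\theta-\theta=o_p(1)$. Thus $r$ and $\hat u$ are both within $o_p(\sqrt G)$ of $b+e$ in norm. Now use Assumption 1.5 for $b$, and the Cauchy–Schwarz inequality with $\sum_g|e_g|^4=O_p(G)$ for $e$. For any random sets $\mathcal B_m$ of $o_p(G)$ clusters,

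$$\sum_{g\in\mathcal B_m}\left(|r_g|^2+|\hat u_g|^2\right)=o_p(G). \tag{15}$$

The deletion formulas give

$$j_g:=\hat\theta-\hat\theta_{-g}=\frac{z_g'\hat u_g}{N_g},\qquad N_g=|x|^2-x_g'W_gx_g=Gq(1+o_p(1)).$$

In particular the delete-cluster estimators exist with probability approaching one, and

$$q^2S_m=(1+o_p(1))\frac1G\sum_g(z_g'\hat u_g)^2 . \tag{16}$$

*Proof of (12).* Let $\epsilon^2=\max_m|z-d|^2/G=o_p(1)$. The set $\mathcal B_m=\{g:|z_g-d_g|^2>\epsilon\}$ has at most $\epsilon G$ elements. We have

$$\sum_{g\notin\mathcal B_m}\left((z_g-d_g)'\hat u_g\right)^2\le\epsilon|\hat u|^2=o_p(G),\qquad\sum_{g\in\mathcal B_m}(d_g'\hat u_g)^2=o_p(G),$$

the second by (15). Moreover $d_g'\hat u_g=V_g(J'\hat u)_g$ and $|J'\hat u-f_m|=o_p(\sqrt G)$. Drop the terms $g\in\mathcal B_m$ from (16) and apply the triangle inequality.

*Proof of (13).* The prediction error for cluster $g$ is $W_g\hat u_g+j_gz_g$. With $\gamma_g=z_g'(W_g-I)\hat u_g$, this gives

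$$\mathrm{CCV}(m)=|W\hat u|^2+\sum_gj_g^2\left(2N_g+|z_g|^2\right)+2\sum_gj_g\gamma_g . \tag{17}$$

Here $W\hat u=Wr-(\hat\theta-\theta)z$ and $z'Wr=\sqrt G\,T_m$. Set $q_m=|z|^2/G$. Completing the square shows that $|W\hat u|^2$ equals the first three terms of (13). By (14), the middle term of (17) is $(2q+o_p(1))S_m$.

It remains to bound the last term of (17). If the controls are constant within clusters, then $z_g$ is proportional to $\mathbf 1_g$, which is an eigenvector of $W_g$. Hence $|\gamma_g|\le2hN_g|j_g|$, and the term is $o_p(1)S_m$.

Otherwise $h^3K\le C$, and we use $\gamma_g^2\le4h^2|z_g|^2|\hat u_g|^2$. The clusters with $|z_g|^2\le1/h$ contribute at most $4h|\hat u|^2=o_p(G)$ to $\sum_g\gamma_g^2$. There are at most $h|z|^2=o_p(G)$ other clusters. On these, $h^2|z_g|^2=O_p(1)$ by (14), so they contribute $o_p(G)$ by (15). By the Cauchy–Schwarz inequality, the last term of (17) is $o_p(1)\sqrt{S_m}$. ■

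**Lemma 4** *Under Assumptions 1.1–1.7, for any $B_m$ and $\pi_m$ as in Section 8.2, the variables $T_0$, $s_0$, and $1/s_0$ are $O_p(1)$, and*

$$Z_0=T_0/q+o_p(1),\qquad q\sqrt{S_0}=s_0+o_p(1),\qquad T_0/s_0\xrightarrow[d]{}N(0,1).$$

**Proof.** Evaluate everything at $m_0$, which is a function of $e$. For any vector $v$ determined by $e$ we have $\mathbb E[(V'v)^2\mid e]\le|v|^2$.

Let $F=J'r$. Since $|f_0-F|\le C\beta|r|$, we have $T_0=V'F/\sqrt G+o_p(1)=O_p(1)$. As $Z_0=\sqrt G\,V'F/|x|^2$, the first relation follows.

For the second, write

$$z_g'\hat u_g-V_gF_g=d_g'(W_g-I)r_g-(Pd)_g'W_gr_g-(\hat\theta-\theta)z_g'x_g .$$

The squares of the first term sum to at most $Ch^2|r|^2$. The second term is linear in $V$, and its conditional second moment is at most $Ch|r_g|^2$. The squares of the third sum to at most $O_p(G^{-1})\max_g|z_g|^2|x|^2$. Each sum of squares is therefore $o_p(G)$, and (16) gives $q\sqrt{S_0}=s_0+o_p(1)$.

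Next, by (4) and Lemma 1,

$$\psi'F=(J\psi)'e+(J\psi)'b-(J\psi)'Pe=G+o_p(G).$$

Since $|\psi|^2=O_p(G)$, we obtain $G/|F|^2=O_p(1)$. By (15), $\max_gF_g^2/|F|^2\to0$ in probability. Also $\sum_gF_g=0$, because the model has an intercept.

For nonrandom weights with these last two properties, and $p$ bounded away from zero and one,

$$\frac{V'F}{\sqrt{p(1-p)}\,|F|}\xrightarrow[d]{}N(0,1).$$

This is Lindeberg's theorem under Bernoulli assignment, and Hájek's (1960) theorem under simple random sampling. We apply it conditionally on $e$.

Finally, $V_g^2=p(1-p)+(1-2p)V_g$, and $\sum_gV_gF_g^2$ has conditional second moment at most $\sum_gF_g^4=o_p(G^2)$. Hence $s_0^2=p(1-p)|F|^2/G+o_p(1)$. The remaining claims follow. ■

### 8.4 Proofs of Theorems 1 and 2

Take $B_m=W^2$ and $\pi_m=0$. Insert (13) into $\mathrm{CCV}(\hat m)\le\mathrm{CCV}(m_0)$ and use Lemma 4:

$$\Delta_{\hat m}+q_{\hat m}\left(Z_{\hat m}-\frac{T_{\hat m}}{q_{\hat m}}\right)^2+(2q+o_p(1))S_{\hat m}\le\frac{T_{\hat m}^2}{q_{\hat m}}-\frac{T_0^2}{q}+\frac{2s_0^2}{q}+o_p(1). \tag{18}$$

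By Lemma 2, $T_{\hat m}^2\le2T_0^2+o_p(1)(1+\Delta_{\hat m})$. So the right side of (18) is at most $O_p(1)+o_p(1)\Delta_{\hat m}$. It follows that $\Delta_{\hat m}$ and $S_{\hat m}$ are $O_p(1)$. A second use of Lemma 2 gives

$$T_{\hat m}=T_0+o_p(1),\qquad s_{\hat m}=s_0+o_p(1). \tag{19}$$

The right side of (18) is now $2s_0^2/q+o_p(1)$. By (12) and (19), the third term on the left is at least $2s_0^2/q-o_p(1)$. The first two terms are nonnegative. They must therefore be $o_p(1)$, and the third must equal $2s_0^2/q+o_p(1)$. Thus

$$Z_{\hat m}=T_0/q+o_p(1),\qquad q\sqrt{S_{\hat m}}=s_0+o_p(1).$$

Comparison with Lemma 4 proves Theorem 1. It also gives $t(\hat m)=T_0/s_0+o_p(1)$, which proves Theorem 2. ■

### 8.5 Proof of Theorem 3

Here $n_g=1$ and $d=\sigma/2$, where $\sigma$ is a vector of independent random signs. Put $r=(I-P)(Y-\theta d)$.

In each design below, the controls have the same leverage $h\to0$ for all observations and models. With probability approaching one, the $x_g$ are uniformly bounded and $|x|^2\ge G/9$ for all $m$. We check the last bound separately in (a), and it follows from (6) in the other parts.

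The delete-one prediction error is $\hat u_g/(1-h-x_g^2/|x|^2)$, and $j_g$ is $x_g/|x|^2$ times this error. Together with (2), this yields

$$\hat v^2=(1+o_p(1))\frac{\sum_gx_g^2\hat u_g^2}{|x|^4}=O_p(G^{-1}), \tag{20}$$

$$(1-h)^2\,\mathrm{CCV}(m)=|r|^2-|x|^2(\hat\theta-\theta)^2+(2+o_p(1))|x|^2\hat v^2 . \tag{21}$$

A *contrast* is a vector with entries $\pm1$ which sum to zero.

*(a)* Let $\mu=0$ and $e\sim N(0,I)$. Fix an even $s\ge(\log2)/c$ and a contrast $w$ of length $s$. Divide the sample into blocks of size $s$. Each model has the intercept and one control $u$, equal to $w$ or $-w$ on each block. Thus $M=2^{G/s}$. By the law of large numbers,

$$\max_u\frac{(u'd)^2}{G^2}\le\frac1{4s}+o_p(1),\qquad\max_u\frac{(u'e)^2}{G^2}\xrightarrow[p]{}\rho:=\frac2{\pi s}.$$

The first relation gives $|x|^2\ge G/9$. The second, with (20) and (21), gives $|\hat u(\hat m)|^2/G\le1-\rho+o_p(1)$.

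The regression without $u$ has residual sum of squares $G+o_p(G)$. Hence the coefficient $\hat\gamma$ on the selected control satisfies $\hat\gamma^2\ge\rho-o_p(1)$. Let $\bar\theta$ be the difference in means and $d_c$ the demeaned treatment. The omitted variable formula is

$$\bar\theta=\hat\theta(\hat m)+\hat\gamma\,u'd/|d_c|^2 .$$

On the event $\theta\in\widehat{\mathrm{CI}}$, both estimators are within $O_p(G^{-1/2})$ of $\theta$, so $u'd=O_p(\sqrt G)$. On this event, therefore, $x_g^2=1/4+o_p(1)$, and (20) gives $G\hat v(\hat m)^2\le4(1-\rho)+o_p(1)$.

Given $D$, the error $\bar\theta-\theta$ is $N(0,|d_c|^{-2})$, with $G|d_c|^{-2}\to4$ in probability. It is independent of the residuals from the regression without $u$. Those residuals determine $\hat m$ and $\hat\theta(\hat m)-\bar\theta$. An independent shift cannot raise the probability that a centered normal variable lies in a symmetric interval. Hence

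$$\limsup\mathbb P[\theta\in\widehat{\mathrm{CI}}]\le2\Phi\left(c_\alpha\sqrt{1-\rho}\right)-1<1-\alpha .$$

*(b)* Use $L$ blocks of size $s=G/L$, and two orthogonal contrasts $w_1,w_2$ of length $s$. Let $\mu=2(w_1+w_2)$ on each block, and let the errors be independent random signs. A model has the intercept and, for each block, one of the two contrasts as a regressor supported on that block.

Call block $i$ *tied* if $(w_1-w_2)'e_{[i]}=0$, where $[i]$ denotes restriction to the block. This has probability of exact order $s^{-1/2}$. In a tied block the two contrasts have the same coefficient in the regression of $Y^0$, and this coefficient is at least one. Switching between them leaves $|r|^2$ unchanged, and changes $d'r$ by at least $|(w_1-w_2)'d_{[i]}|$ in absolute value.

These changes add across blocks. The range of $d'r$ over the minimizers of $|r|^2$ is thus at least

$$\sum_{i=1}^L1\{i\text{ is tied}\}\left|(w_1-w_2)'d_{[i]}\right| .$$

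The summands are independent, with means at least $c$ and variances at most $C\sqrt s=o(L)$. So with probability approaching one, some minimizer of $|r|^2$ has $|d'r|\ge cL$.

Comparing this model with $\hat m$ in (21) gives $|x(\hat m)|^2(\hat\theta(\hat m)-\theta)^2\ge cL^2/G-O_p(1)$. By (20), $|t(\hat m)|\to\infty$ in probability.

*(c)* Let $w_1,\dots,w_M$ be contrasts of length $G$ in which each of the $2^M$ sign patterns occurs equally often. Let $\mu=\sum_jw_j$ and $e=0$. Model $m$ has the intercept and all the contrasts except $w_m$. Then $r=w_m$, $|x|^2\hat v^2=1+o_p(1)$, and

$$t(m)=\sigma'w_m/\sqrt G+o_p(1).$$

These ratios converge jointly to independent standard normals. The right side of (21) is $G+2-t(m)^2+o_p(1)$, and both claims follow.

*(d)* Use the models of (c) with $M=3$. Let $\tau_g=-3$ if $w_{1g}=w_{2g}=w_{3g}$, and $\tau_g=1$ otherwise. Then $\sum_g\tau_g=0$ and $\sum_g\tau_g^2=3G$. For a fixed $\epsilon>0$ and independent standard normal $u_g$, set

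$$Y_g=\sum_jw_{jg}+\epsilon\tau_g\sigma_g+\epsilon^2u_g .$$

The effects are $2\epsilon\tau_g$, with average $\theta=0$. Direct calculation from (20) gives

$$t(m)=\frac{\sigma'w_m+\epsilon^2\sigma'u}{\sqrt{G(1+3\epsilon^2+\epsilon^4)}}+o_p(1).$$

Apart from terms common to all three models, $|r|^2$ equals $(w_m'Y)^2/G$. Since $\tau_g=1$ wherever the contrasts differ, (21) equals a common term plus $2\epsilon\,w_m'(\sigma+\epsilon u)+O_p(1)$.

The seven variables $\sigma'w_m$, $u'w_m$, and $\sigma'u$, divided by $\sqrt G$, converge to independent standard normals. Thus $t(\hat m)$ has a continuous limit law. As $\epsilon\to0$, this law tends to that of the minimum of three independent standard normals. The limiting coverage therefore tends to $(1-\alpha/2)^3-(\alpha/2)^3<1-\alpha$. Take $\epsilon$ small. ■

### 8.6 Proof of Theorem 4

Sections 8.1–8.3 involve the mean only through $b(m)$, so they apply with offsets. Take $B_m=\lambda_mI$, and let $q_m=\lambda_m|x|^2/G=q+o_p(1)$. By (2), criterion (3) equals $Q_m-T_m^2/q_m$. Also $Z_m=T_m/q_m$.

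Comparing $\hat m$ with $m_0$ gives $\Delta_{\hat m}\le T_{\hat m}^2/q_{\hat m}$. As in Section 8.4, Lemma 2 gives $\Delta_{\hat m}=O_p(1)$ and then (19). By (12) and Lemma 4,

$$|t(\hat m)|\le|T_0|/s_0+o_p(1),$$

and $T_0/s_0\xrightarrow[d]{}N(0,1)$. ■
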